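# Monte Carlo maximization of likelihood with a biased sampler: An exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maximum likelihood estimation in $d$-parameter exponential families on finite sets, when the model is accessible only through a biased sampler. Consider any accuracy guarantee for the sampler which is preserved by Markov kernels, and let $K$ be the largest relative entropy of the output with respect to the target that it allows. Stochastic gradient reaches any loss of log-likelihood above $K$, at a cost polynomial in the scale of the model. We prove that any loss below $K$ requires exponentially many simulations in $d$, in the worst case over samplers and over models of scale at least a large multiple of $\sqrt d$. If the number of simulations is unlimited and the bias is small, the best loss is instead of the order of the squared Hellinger distance, whatever the dimension. A small fixed bias in total variation thus leaves the maximum of the likelihood nearly determined, but exponentially expensive to find.

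**Keywords** Biased sampling, exponential families, maximum likelihood estimator, oracle complexity, relative entropy, stochastic approximation

## 1 Introduction

Let $\Omega$ be a large finite set, $\mu$ a positive weight on $\Omega$, and $H:\Omega\to\mathbb R^d$ a statistic. We consider the distributions

$$\pi_\theta(x)=\frac{\mu(x)\,e^{-\langle\theta,H(x)\rangle}}{Z(\theta)},\qquad \theta\in\mathbb R^d .$$

Given an observed value $H_0$ of the statistic, one wants to maximize the log-likelihood $f(\theta)=-\langle\theta,H_0\rangle-\log Z(\theta)$. As $Z$ cannot be computed, this is done by simulating from $\pi_\theta$ along a sequence of parameters, either by stochastic approximation [20] or by maximizing Monte Carlo approximations of $f$ [10]. Younes [21] bounds the cost of the second method, asks which strategy is the cheapest, and points out that independent exact samples are seldom available.

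What one has in practice is a distribution $q_\theta$ close to $\pi_\theta$. It may come from a Markov chain stopped early, a discretized diffusion, a variational approximation or a physical device. Two questions then arise. In which sense must $q_\theta$ be close to $\pi_\theta$? And can a better strategy compensate for a poor sampler?

The available analyses give sufficient conditions for particular algorithms. One approach bounds the error on the gradient, as in [21, section 3] and [1], [6], [8]. A bias $\beta$ in total variation is then paid for in proportion to the size of $H$. Another couples the whole run with an exact one, which requires $\beta$ to be smaller than the inverse of the number of simulations (see [11]).

We answer both questions in the worst case over models and samplers, for strategies which learn about the model through simulation. The guarantee on $q_\theta$ is arbitrary, provided that it is preserved when one Markov kernel is applied to both $q_\theta$ and $\pi_\theta$. Let $K$ and $h$ be the largest values that it allows for $\mathrm{KL}(q_\theta\|\pi_\theta)$ and for the squared Hellinger distance. Let $L$, the *scale*, be the product of a bound on $|H-H_0|$ and a bound on the norm of the maximizer. Suppose that $d$ is large, and that $L$ is polynomial in $d$ and at least a large multiple of $\sqrt d$. The number of simulations needed to maximize $f$ within $\varepsilon$ is then

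- polynomial in $d$ if $\varepsilon>K$;
- at least $e^{cd}$ if $\varepsilon<K$;
- at most $e^{Cd}$ if $\min(\varepsilon,1)$ exceeds a universal multiple of $h$;
- infinite if $\varepsilon\le 10^{-4}h$.

The second statement is our main result. It shows that no strategy of subexponential cost resists bias better than plain stochastic gradient, not even by a constant factor.

It also shows that the two directions of error are very different. A sampler which draws from $\pi_\theta$ conditioned on a set of probability $1\%$ allows a loss below $5$ at polynomial cost. A sampler which is exact with probability $99\%$, and arbitrary otherwise, can force a loss growing like a power of $d$ at any polynomial cost.

The first statement is the standard analysis of gradient methods with inexact subgradients [7], [14]. Exponential lower bounds are known for convex minimization with erroneous function values [14], [15], [17] (see also [9]). We borrow from them the device of an oracle which gives the same answer for almost all instances. Those results do not apply here, because a sampler reveals a whole distribution on $\mathbb R^d$, which must remain close to an exponential family at every parameter. To our knowledge the last three statements are new.

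Section 2 gives the definitions. Section 3 proves that the threshold is $K$, and section 4 deals with unlimited simulation. The usual guarantees are compared in section 5. Section 6 considers a bias or a loss which varies with the dimension; the upper and lower bounds obtained there do not match.

## 2 Samplers and strategies

Translating $H$, we assume that $H_0=0$, and we put $Y=-H$. Thus

$$Z(\theta)=\sum_{x\in\Omega}\mu(x)e^{\langle\theta,Y(x)\rangle},$$

and the problem is to minimize the convex function $F=\log Z=-f$. We assume that $F$ has a minimizer $\theta^*$, and call $G(\theta)=F(\theta)-F(\theta^*)$ the *loss* of $\theta$. Writing $E_\psi$ for the expectation under $\pi_\psi$, we have

$$E_\psi\, e^{\langle\theta-\psi,Y\rangle}=e^{F(\theta)-F(\psi)}.\tag{1}$$

For $L\ge1$, let $\mathcal M(d,L)$ be the class of models with $|Y|\le1$ which have a minimizer in the ball $\Theta=\{|\theta|\le L\}$. After rescaling, it contains every model with $|Y|\le M$, $|\theta^*|\le r$ and $rM\le L$. It also contains the models of smaller dimension, completed by zero coordinates.

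For two distributions $q,p$ on a finite set, let

$$\mathrm{KL}(q\|p)=\sum q\log\frac qp,\qquad h(q,p)=\sum(\sqrt q-\sqrt p)^2 .$$

A *tolerance* is a nonempty collection $\mathcal B$ of such pairs $(q,p)$, on arbitrary finite sets, such that

$$(q,p)\in\mathcal B\ \Longrightarrow\ (qT,pT)\in\mathcal B$$

for every Markov kernel $T$ between finite sets. This only says that processing the output of a sampler does not make it less accurate. Constant kernels show that every pair $(p,p)$ belongs to $\mathcal B$. We set

$$K(\mathcal B)=\sup_{\mathcal B}\mathrm{KL}(q\|p)\in[0,\infty],\qquad h(\mathcal B)=\sup_{\mathcal B}h(q,p).$$

A *$\mathcal B$-sampler* for a model is a measurable family $(q_\theta,\ \theta\in\mathbb R^d)$ with $(q_\theta,\pi_\theta)\in\mathcal B$ for all $\theta$. It is fixed before the run.

A *strategy of cost $n$* makes $n$ calls. At each of them it chooses $\theta\in\mathbb R^d$ as a possibly random function of the past, and receives $Y(X)$ for a fresh $X$ with law $q_\theta$. It then returns a parameter $\hat\theta$. The strategy knows $d,L,\mathcal B$ and $\varepsilon$, and its computations are free. The algorithms of [10], [20] and [21], run with independent draws, have this form.

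For $\varepsilon>0$, we denote by $\Gamma=\Gamma(d,L,\mathcal B,\varepsilon)$ the least cost of a strategy for which $P(G(\hat\theta)\le\varepsilon)\ge2/3$, for every model in $\mathcal M(d,L)$ and every $\mathcal B$-sampler. We set $\Gamma=\infty$ if there is no such strategy.

## 3 Bounds in relative entropy

The next two theorems locate the boundary between polynomial and exponential cost.

**Theorem 1** *If $\varepsilon>K(\mathcal B)$, then, for all $d$ and $L$,*

$$\Gamma\le\left\lceil\frac{25L^2}{(\varepsilon-K(\mathcal B))^2}\right\rceil .$$

**Theorem 2** *If $\varepsilon<K(\mathcal B)$, there are $c,C>0$, depending only on $\mathcal B$ and $\varepsilon$, such that*

$$\Gamma\ge e^{cd}\qquad\text{whenever } d\ge C \text{ and } L\ge C\sqrt d .$$

*This remains true if each call reveals the whole law of $Y$ under $q_\theta$.*

By the last assertion, it is the number of distinct parameters which must be exponential, however many samples are drawn at each of them.

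### 3.1 Proof of theorem 1

Given vectors $g_t$ of norm at most $1$, start from $\theta_1=0$ and let $\theta_{t+1}$ be the projection on $\Theta$ of $\theta_t-ag_t$, with $a=L/\sqrt n$. Summing the inequalities $|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2-2a\langle\theta_t-\theta^*,g_t\rangle+a^2$ gives

$$\sum_{t=1}^n\langle\theta_t-\theta^*,g_t\rangle\le L\sqrt n.\tag{2}$$

By Jensen's inequality and (1), every distribution $q$ on $\Omega$ satisfies

$$E_q\langle\theta^*-\theta,Y\rangle\le \mathrm{KL}(q\|\pi_\theta)-G(\theta).\tag{3}$$

Take for $g_t$ the answer of the sampler at $\theta_t$. By (3), the conditional expectation of the $t$-th term of (2) is at least $G(\theta_t)-K(\mathcal B)$. Its conditional variance is at most $4L^2$. Chebyshev's inequality therefore gives $\sum_tG(\theta_t)\le nK(\mathcal B)+5L\sqrt n$ with probability at least $3/4$. By convexity, the average of the $\theta_t$ then has loss at most $K(\mathcal B)+5L/\sqrt n$. $\square$

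### 3.2 Hiding a model

Fix $\Omega$, $Y$ and a reference weight $\mu_0$, and let $\mu_w$ be a weight depending on a random variable $w$. The indices $0$ and $w$ will refer to the corresponding models.

**Lemma 1** *Let $\mathcal E$ be an event of probability at least $9/10$ on which the model $w$ belongs to $\mathcal M(d,L)$. Let $\mathcal R_\theta$ be events, jointly measurable in $(\theta,w)$, with $P(\mathcal R_\theta)\le\alpha$ for every $\theta$. Assume that, on $\mathcal E\setminus\mathcal R_\theta$,*

$$(\pi^0_\theta,\pi^w_\theta)\in\mathcal B\qquad\text{and}\qquad G_w(\theta)>\varepsilon .$$

*Then $\Gamma+1\ge1/(2\alpha)$, even if each call reveals the law of $Y$ under $q_\theta$.*

*Proof:* For $w\in\mathcal E$, define a $\mathcal B$-sampler by $q^w_\theta=\pi^w_\theta$ if $w\in\mathcal R_\theta$, and $q^w_\theta=\pi^0_\theta$ otherwise. Run a strategy of cost $n$ with the answers of $\pi^0$. Its $n$ calls and its output are independent of $w$. So, with probability at least $1-(n+1)\alpha$, the event $\mathcal R_\theta$ occurs at none of these points.

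In that case, if $w\in\mathcal E$, the run with the sampler $q^w$ and the same random numbers is identical, and its output has loss larger than $\varepsilon$. A valid strategy must therefore satisfy $\frac23P(\mathcal E)\le(n+1)\alpha$. $\square$

### 3.3 Proof of theorem 2

We spread the likelihood ratios of a worst pair in $\mathcal B$ at random over $d+1$ states. A parameter which concentrated the distribution on a few of these states would disclose their ratios. A second layer of states, of very small weight, will make this impossible.

*Choice of a pair.* Take $(q,p)\in\mathcal B$, on a set $A$, with $\mathrm{KL}(q\|p)>\varepsilon$. The vectors $q$ and $p$ are linearly independent. Hence $T\mapsto(qT,pT)$ maps the affine space of real $A\times A$ matrices with unit row sums onto the affine space of pairs of vectors with unit sums, and it is an open map.

The image of the stochastic matrices with positive entries is thus an open subset of $\mathcal B$, whose closure contains $(q,p)$. Since relative entropy is lower semicontinuous, we may assume that $q$ and $p$ have positive rational entries, that $\kappa:=\mathrm{KL}(q\|p)>\varepsilon$, and that all pairs on $A$ close enough to $(q,p)$ are in $\mathcal B$.

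Put $\xi=p/q$, $B=\log(\max\xi/\min\xi)$ and $\tau=(\kappa-\varepsilon)/4$. By continuity, there is $\delta>0$ such that every distribution $\hat q$ on $A$ with $\|\hat q-q\|_\infty\le\delta$ is positive and satisfies

$$\rho:=\sum_{a}\hat q(a)\xi(a)\ge e^{-\tau},\qquad(\hat q,\ \hat q\xi/\rho)\in\mathcal B.\tag{4}$$

Fix also a rational $\gamma\in(0,1)$ such that

$$e^{-\kappa+\tau}+3\gamma e^{2B}\le e^{-\kappa+2\tau}.\tag{5}$$

*The models.* Let $m=d+1$, and identify $\mathbb R^d$ with $V=\{\theta\in\mathbb R^m:\sum\theta_i=0\}$. Let $\Omega=\{1,\dots,m\}\times\{1,2\}$, and define $Y(i,l)\in V$ by $\langle\theta,Y(i,l)\rangle=l\theta_i$, so that $|Y|\le2$. Draw $w_1,\dots,w_m$ independently with law $q$, and choose the weights so that

$$Z_0(\theta)=\frac1m\sum_{i=1}^m\left(e^{\theta_i}+\gamma e^{2\theta_i}\right),\qquad Z_w(\theta)=\frac1m\sum_{i=1}^m\left(\xi(w_i)e^{\theta_i}+\gamma e^{2\theta_i}\right).$$

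By convexity of the exponential, $Z_0\ge1$ on $V$.

The function $Z_w$ is coercive on $V$. At its minimizer, $\xi(w_i)e^{\theta_i}+2\gamma e^{2\theta_i}$ does not depend on $i$. This forces $\theta_i-\theta_j\le B$ for all $i,j$, hence $|\theta^*|\le B\sqrt m$. The model is therefore in $\mathcal M(d,L)$ as soon as $L\ge2B\sqrt m$.

Let $s=\frac1m\sum_i\log\xi(w_i)$, whose expectation is $-\kappa$. The event $\mathcal E=\{s\le-\kappa+\tau\}$ has probability at least $9/10$ for large $m$. The point $y$ with coordinates $y_i=s-\log\xi(w_i)$ lies in $V$ and has $|y_i|\le B$. On $\mathcal E$, (5) gives

$$\min Z_w\le Z_w(y)\le e^{s}+\gamma e^{2B}\le e^{-\kappa+2\tau}.\tag{6}$$

*The view from a fixed parameter.* Fix any $\theta\in V$. Let $\nu_i=\pi^0_\theta(i,1)$, and let $\omega=1-\sum\nu_i$ be the mass of the second layer. The key estimate is

$$\sum_{i=1}^m\nu_i^2=\frac{\sum_ie^{2\theta_i}}{m^2Z_0(\theta)^2}\le\frac1{\gamma mZ_0(\theta)}\le\frac1{\gamma m}.\tag{7}$$

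Define a random distribution on $A$, with mean $q$, by

$$\hat q(a)=\sum_{i=1}^m\nu_i\mathbf 1_{[w_i=a]}+\omega q(a).$$

Let $\mathcal R_\theta=\{\|\hat q-q\|_\infty>\delta\}$. By Hoeffding's inequality [5] and (7),

$$P(\mathcal R_\theta)\le\alpha:=2|A|\,e^{-2\delta^2\gamma m}.$$

Suppose that $\mathcal R_\theta$ does not occur. Since $\sum q\xi=1$, the number $\rho$ in (4) equals $\sum_i\nu_i\xi(w_i)+\omega=Z_w(\theta)/Z_0(\theta)$. Define a Markov kernel from $A$ to $\Omega$ by

$$T(a,(i,1))=\frac{\nu_i\mathbf 1_{[w_i=a]}}{\hat q(a)},\qquad T(a,(i,2))=\frac{q(a)\,\pi^0_\theta(i,2)}{\hat q(a)}.$$

Then $\hat qT=\pi^0_\theta$. The distribution $(\hat q\xi/\rho)T$ gives mass $\nu_i\xi(w_i)/\rho$ to $(i,1)$ and $\pi_\theta^0(i,2)/\rho$ to $(i,2)$, so it is $\pi^w_\theta$. By (4), $(\pi^0_\theta,\pi^w_\theta)\in\mathcal B$.

Moreover $Z_w(\theta)\ge\rho\ge e^{-\tau}$. With (6), this gives $G_w(\theta)\ge\kappa-3\tau>\varepsilon$ on $\mathcal E$. Lemma 1 completes the proof. $\square$

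### 3.4 Access to the configurations

One might hope to remove the bias by looking at the simulated configurations, for instance to apply Metropolis corrections to them. In the worst case this does not help. We now take $\mu\equiv1$ and $H_0=H(x_0)$, as in [21]. An *extended strategy* is given $\Omega$ and $x_0$. Each of its calls either returns a configuration with law $q_\theta$, or evaluates $H$ at a configuration of its choice.

**Proposition 1** *If $\varepsilon<K(\mathcal B)$, there are $c,C>0$, depending only on $\mathcal B$ and $\varepsilon$, such that for $d\ge C$ and $L\ge Cd$, an extended strategy needs $e^{cd}$ calls in the worst case to reach the loss $\varepsilon$ with probability $2/3$.*

*Proof:* Use the previous construction with $m=d$ and one more real coordinate $t$. Add three points to the second layer, with weights $\gamma$, $2^m$ and $8^{-m}$, contributing

$$\gamma+2^me^{-t}+8^{-m}e^{t}$$

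to both $Z_0$ and $Z_w$. This term is minimal at $t=m\log4$, where it is at most $2\gamma$ for large $m$. So the final bound in (6) still holds, by (5). The rest of the argument is unchanged, and the scale is $O(d)$.

All weights are rational. Multiply them by an integer, independent of $w$, which turns them into integers at least $2^m$. Replace each point by that many copies, and number the $N_w$ copies by a uniform random permutation. Let $x_0$ be a random copy of the added point of weight $\gamma$. The sampler draws a point as in lemma 1, and then a uniform copy of it. This last step is a Markov kernel, so we still have a $\mathcal B$-sampler.

The size $N_w$ takes at most $(m+1)^{|A|}$ values. For each of them, consider the following fictitious run, which is independent of $w$:

- The observation and each simulated configuration get a uniform number among those not yet seen.
- The statistic of a simulated configuration is drawn according to $\pi^0_\theta$.
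- Evaluation at an unseen number returns the statistic of the point of weight $2^m$.

By the symmetry of the numbering, the true run can be coupled with the fictitious run of size $N_w$ until one of three things happens. Either some $\mathcal R_\theta$ occurs, or the sampler returns a configuration already seen, or an evaluation at an unseen number misses the copies of the point of weight $2^m$. For $n\le2^m$ calls, the last two have total probability at most $C'(n+1)^22^{-m}$, where $C'$ depends only on $\xi$. A valid strategy therefore satisfies

$$\tfrac23P(\mathcal E)\le(n+1)(m+1)^{|A|}\alpha+C'(n+1)^22^{-m},$$

and $n$ is exponential in $d$. $\square$

## 4 Bounds in Hellinger distance

We now determine what a biased sampler says about the maximizer when the cost is unlimited. The answer involves $h(\mathcal B)$, which can be small while $K(\mathcal B)$ is infinite.

**Theorem 3** *There are universal constants $c,C>0$ with the following property. Let $\eta=\min(\varepsilon,1/10)$. If $h(\mathcal B)\le c\eta$, then $\Gamma\le C^d(L/\eta)^5$ for all $d$ and $L$.*

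**Theorem 4** *If $\varepsilon\le10^{-4}h(\mathcal B)$, then $\Gamma=\infty$ for all $d$ and all $L$ larger than a constant depending on $\mathcal B$.*

The condition on the bias in theorem 3 involves neither the dimension, nor the scale, nor the curvature of the likelihood.

### 4.1 Comparing two parameters

We use Bennett's acceptance ratio identity [3]. The robustness of bounded transforms of likelihood ratios in Hellinger distance is also the basis of [2].

**Lemma 2** *There are universal $c,C>0$ such that the following holds if $\eta\le1/10$ and $h(\mathcal B)\le c\eta$. Let $\psi,\theta\in\mathbb R^d$, $D=F(\theta)-F(\psi)$ and $0<\sigma\le1/2$. There is a procedure using $C\eta^{-2}\log(1/\sigma)$ calls, which either abstains or returns a number $\hat D$, such that with probability at least $1-\sigma$:*

*(i) if a number is returned, then $|\hat D-D|\le\eta/8$;*

*(ii) a number is returned if the oscillation of $F$ on the segment $[\psi,\theta]$ is at most $\eta$.*

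*Proof:* Let $u=\langle\theta-\psi,Y\rangle$ and $g=\tanh(u/2)$. Put $a=E_\psi g$, $b=E_\theta g$ and $s=\max(|a|,|b|)$. From $\pi_\theta=e^{u-D}\pi_\psi$ we get $e^D(1-g)\pi_\theta=(1+g)\pi_\psi$. Summing this identity, and then its product with $g$, gives

$$e^D=\frac{1+a}{1-b},\qquad E_\psi g^2+e^DE_\theta g^2=e^Db-a .$$

If $s\le1/2$, then $1/3\le e^D\le3$, so that $E_\psi g^2$ and $E_\theta g^2$ are at most $4s$. This is also true if $s>1/2$, because $|g|\le1$.

For any pair $(q,p)$, we have $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. The Cauchy–Schwarz inequality then yields

$$|E_qg-E_pg|\le h(q,p)+2\sqrt{h(q,p)\,E_pg^2}.$$

Let $\hat a$ and $\hat b$ be the empirical means of $g$ under $q_\psi$ and $q_\theta$, and put $\lambda=10^{-3}$, $h=h(\mathcal B)$. Their biases are at most $h+4\sqrt{hs}\le(1+4/\lambda)h+\lambda s$. For small $c$ and large $C$, Hoeffding's inequality gives, with probability at least $1-\sigma$,

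$$\max(|\hat a-a|,|\hat b-b|)\le\lambda(\eta+s).\tag{8}$$

The procedure returns $\hat D=\log\frac{1+\hat a}{1-\hat b}$ if $\max(|\hat a|,|\hat b|)\le4\eta$, and abstains otherwise. When it returns a number, (8) implies $s\le5\eta\le1/2$, and hence $|\hat D-D|\le24\lambda\eta$. This proves (i).

For (ii), let $z=e^{u/2}$. The difference $z-1-g=z(z-1)^2/(z^2+1)$ lies between $0$ and $(z-1)^2/2$, so that

$$2(z-1)-\tfrac12(z^2-1)\le g\le z-1 .$$

By (1) and the bound on the oscillation, $E_\psi z$ and $E_\psi z^2$ belong to $[e^{-\eta},e^\eta]$. Thus $|a|\le3\eta$, and by symmetry $|b|\le3\eta$. By (8), the procedure does not abstain. $\square$

### 4.2 Proof of theorem 3

The strategy maintains a point $\psi$ and a convex body $S$ with $\psi\in S\subset\Theta$. Initially $\psi=0$. At the start, and each time $\psi$ changes, $S$ is reset to

$$S=\Big(1-\frac\eta{4L}\Big)\psi+\frac\eta{4L}\,\Theta .$$

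One step goes as follows.

1. Draw $\theta$ uniformly in $\psi+4(S-S)$. If $\theta\notin\Theta$, the step ends.
2. Subdivide $[\psi,\theta]$ with mesh at most $\eta/8$. Use lemma 2 to compare $\psi$ with each point of the subdivision, including $\theta$.
3. If some point gives $\hat D\le-\eta/4$, move $\psi$ there.
4. Otherwise, if $\theta$ gives $\hat D\le\eta/4$, replace $S$ by the convex hull of $S$ and $\theta$.

Assume for the moment that all comparisons satisfy (i) and (ii). Since $F$ is convex and $1$-Lipschitz, we always have

$$F\le F(\psi)+\eta/2\quad\text{on }S.\tag{9}$$

Each move lowers $F(\psi)$ by at least $\eta/8$, so there are at most $8L/\eta$ moves. Call a step *productive* if it is a move, or if it multiplies the volume of $S$ by at least $1+2^{-d}$. As $S\subset\Theta$, the number of productive steps is at most

$$R=(1+8L/\eta)\left(1+2^dd\log_2(4L/\eta)\right).$$

A move always occurs if $F$ reaches the value $F(\psi)-\eta/2$ on $[\psi,\theta]$. Indeed, consider the last point of the subdivision before this first happens. It satisfies the condition of (ii) and has $D\le-3\eta/8$.

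Let $\|\cdot\|$ be the norm with unit ball $S-S$. Put $z=\theta^*$ if $\|\theta^*-\psi\|\le4$. Otherwise, let $z$ be the point of $[\psi,\theta^*]$ with $\|z-\psi\|=4$. The set $U=\frac34z+\frac14S$ is contained in $\Theta$ and in $\psi+4(S-S)$. The Rogers–Shephard inequality [16] states that $\mathrm{vol}(S-S)\le\binom{2d}{d}\mathrm{vol}(S)$. Hence $\theta$ falls in $U$ with conditional probability at least $64^{-d}$, whether or not the earlier comparisons were correct.

We claim that the step is productive if $\theta\in U$ and $G(\psi)>\eta$.

If $z=\theta^*$, then (9) gives $F(\theta)\le F(\psi)-3\eta/4+\eta/8$, and there is a move.

If $z\ne\theta^*$, then $F(\theta)\le F(\psi)+\eta/8$ and $\|\theta-\psi\|\ge3-1/4>2$. If there is no move, the oscillation of $F$ on $[\psi,\theta]$ is at most $\eta$, so $\theta$ is added to $S$. The new body contains $(\theta+S)/2$. This set is disjoint from the old $S$, because $\theta=2y-y'$ with $y,y'\in S$ would imply $\|\theta-\psi\|\le2$. The volume is thus multiplied by at least $1+2^{-d}$, which proves the claim.

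Run $n=\lceil10\cdot64^d(R+1)\rceil$ steps and return $\psi$. By Markov's inequality for the waiting time, more than $R$ draws fall in the current set $U$ with probability at least $9/10$. There are at most $17nL/\eta$ comparisons, and we choose $\sigma$ so that all are correct with probability at least $9/10$. When both events occur, $G(\psi)$ must at some time be at most $\eta$, and it never increases. The cost is $O\big(nL\eta^{-3}\log(nL/\eta)\big)$, which is at most $C^d(L/\eta)^5$. $\square$

### 4.3 Proof of theorem 4

We use Blackwell's theorem [4] in the following form. If $q$ and $q'$ are positive, then $(q',p')=(qT,pT)$ for some Markov kernel $T$ as soon as

$$E_{q'}\,\varphi(p'/q'-1)\le E_q\,\varphi(p/q-1)\tag{10}$$

for all convex $\varphi:\mathbb R\to\mathbb R$. Subtracting an affine function, it is enough to consider $\varphi\ge0$ with $\varphi(0)=0$.

It suffices to treat $d=1$. Take $(q,p)\in\mathcal B$, on a set $A$, with $h(q,p)>h(\mathcal B)/2$. After mixing both distributions slightly with the uniform one, we may assume that they are positive. Put

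$$\zeta=\frac pq-1,\qquad v=\frac{p-q}{p+q},\qquad\Delta=E_q(\zeta v)=\sum\frac{(p-q)^2}{p+q}.$$

Then $\Delta\ge h(q,p)$ and $E_qv^2\le\Delta$.

The reference model has the points $(a,j)\in A\times\{-1,1\}$, with $Y=-jv(a)$ and weight $q(a)/2$. It has two more points, with $Y=\pm b$ and weight $e^{-b}$, where $b\ge1$ will be large. For $s=\pm1$, the model $s$ is obtained by multiplying the weight of each point $(a,s)$ by $1+\zeta(a)/8$.

We first show that $\pi^0$ is a $\mathcal B$-sampler for both models. We have $Z_0(\theta)\ge\max(1,e^{b(|\theta|-1)})\ge e^{|\theta|-1}$, so that $\pi^0_\theta(a,s)\le2q(a)$. Let $\bar\zeta=E_q\zeta_+=E_q\zeta_-\le1$. The ratio $\rho=Z_s(\theta)/Z_0(\theta)$ then satisfies $|\rho-1|\le\bar\zeta/4$. Therefore

$$\frac{\pi^s_\theta}{\pi^0_\theta}-1=\frac{\zeta\mathbf 1_{[j=s]}}{8\rho}+\frac{1-\rho}\rho=\alpha_1\zeta\mathbf 1_{[j=s]}\pm\alpha_2\bar\zeta,$$

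with $0\le\alpha_1\le1/4$ and $0\le\alpha_2\le1/2$. Jensen's inequality gives $\varphi(\pm\bar\zeta)\le E_q\varphi(\zeta)$. By convexity, the left side of (10) for the pair $(\pi^0_\theta,\pi^s_\theta)$ is at most $(2\alpha_1+\alpha_2)E_q\varphi(\zeta)\le E_q\varphi(\zeta)$, as required.

Next, we have

$$Z_s(\theta)=E_q\cosh(\theta v)+2e^{-b}\cosh(b\theta)+\tfrac1{16}E_q\big[\zeta\,(e^{-s\theta v}-1)\big].$$

Since $\zeta$ and $v$ have the same sign, $Z_s(\theta)\ge1$ when $s\theta\le0$. When $s\theta=t=1/64$,

$$Z_s(\theta)\le1+t^2\Delta+2e^{-b(1-t)}-\frac{t\Delta}{32}\le1-\frac\Delta{5000}$$

if $b$ is large enough. As $Z_s(\theta)\ge e^{b(|\theta|-1)}$, the minimizer is in $[-1,1]$, and both models belong to $\mathcal M(1,b)$.

Any output with $s\hat\theta\le0$ thus has loss larger than $10^{-4}h(\mathcal B)$ in the model $s$. But $\hat\theta$ has the same law in both models, so the strategy fails in one of them with probability at least $1/2$. $\square$

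## 5 Comparison of tolerances

The table gives the threshold for the usual guarantees, with $0<\beta\le1/2$. Total variation is normalized to lie in $[0,1]$.

| Guarantee on the output $q$ and the target $p$ | $K(\mathcal B)$ |
|---|---|
| $\mathrm{KL}(q\Vert p)\le\beta$ | $\beta$ |
| $q\le e^\beta p$ | $\beta$ |
| $\sum(q-p)^2/p\le\beta$ | $\log(1+\beta)$ |
| $\mathrm{KL}(p\Vert q)\le\beta$ | $\infty$ |
| total variation at most $\beta$ | $\infty$ |
| $h(q,p)\le\beta$ | $\infty$ |
| $q\ge(1-\beta)p$ (contamination [12]) | $\infty$ |

In the first three lines the upper bound is immediate or follows from Jensen's inequality. It is attained by $q=(1,0)$ and $p=(1-t,t)$ for a suitable $t$. Exchanging these two distributions gives the last four lines.

In all seven lines, $h(\mathcal B)$ lies between two universal multiples of $\beta$. The same examples give the lower bound. The upper bound holds because $h(q,p)$ is at most either relative entropy, and at most twice the total variation.

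For small $\beta$, the seven guarantees are therefore equivalent when the cost is unlimited, and they split into two classes at subexponential cost. For the second class, theorems 2 and 3 give the following.

**Corollary 1** *There is a universal $c_0>0$ with the following property. Fix $\varepsilon>0$, $0<\beta\le c_0\min(\varepsilon,1)$, and one of the last four guarantees. There are $c,C>0$, depending on $\beta$ and $\varepsilon$, such that*

$$e^{cd}\le\Gamma\le e^{Cd}\qquad\text{whenever } d\ge C\text{ and }C\sqrt d\le L\le e^d.$$

For $L$ of order $\sqrt d$, an exact sampler needs only $O(d)$ calls, by theorem 1. An arbitrarily small fixed contamination thus turns a linear cost into an exponential one.

More generally, let $\Phi\ge0$ be a finite convex function on $(0,\infty)$ with $\Phi(1)=0$. Consider the guarantee $\sum p\,\Phi(q/p)\le\beta$, with the usual conventions at zero. Its threshold is finite if and only if

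$$\liminf_{t\to\infty}\frac{\Phi(t)}{t\log t}>0 .$$

Indeed, this condition implies $t\log t\le C(1+\Phi(t))$. If it fails, fix $g>0$ and consider two-point distributions with $q(1)=g/\log t$ and $p(1)=q(1)/t$. Along a suitable sequence $t\to\infty$, their $\Phi$-divergence tends to $0$ while $\mathrm{KL}(q\|p)$ tends to $g$.

## 6 Refining the estimates

Theorem 2 keeps the bias and the loss fixed as $d$ grows. We now let them vary, for total variation and contamination. On the positive side, a bias of order $\varepsilon/d$ can be tolerated at polynomial cost, whatever the scale.

**Theorem 5** *Let $\varepsilon\le1$, and let $\mathcal B$ be the set of pairs at total variation distance at most $\beta=\varepsilon/(16(d+1))$. Then, with a universal constant $C$,*

$$\Gamma\le C\,\frac{L^2}{\varepsilon^2}\left(\frac{L^2}{\varepsilon^2}+\frac d\varepsilon\right)\log\frac{2L}\varepsilon .$$

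**Theorem 6** *Let $\mathcal B=\{(q,p):q\ge(1-\beta)p\}$ and $\ell=\log(1/\beta)$. Let $\varepsilon\ge1$ and $s\ge\ell\ge2$. There is a universal constant $C$ such that $\Gamma\ge e^s$ whenever*

$$\log d\ge C\ell\,(\log\varepsilon+\ell\log s)\qquad\text{and}\qquad L\ge d^3 .$$

Two cases of theorem 6 are worth stating, with $c$ universal, $L=d^3$ and $d$ large. For fixed $\beta\le e^{-2}$, even the loss $d^{c/\ell}$ requires $\exp(d^{c/\ell^2})$ calls. For $\varepsilon=1$, the choice $s=(\log d)^2$ shows that the cost is superpolynomial as soon as

$$\beta\ge\exp\left(-c\sqrt{\log d/\log\log d}\right).\tag{11}$$

### 6.1 Proof of theorem 5

We apply (2) with $n=\lceil4L^2/\varepsilon^2\rceil$ and a trimmed gradient, similar to the safe points used in vector consensus [13], [19].

At the current $\theta$, draw $k$ values $Y_1,\dots,Y_k$. Put $\eta=2\beta(d+1)=\varepsilon/8$. For a set $I$ of at least $(1-2\beta)k$ indices, let $C_I$ be the set of convex combinations of $(Y_i)_{i\in I}$ whose coefficients are at most $1/((1-\eta)k)$. Any $d+1$ such index sets share at least $(1-\eta)k$ indices, and the average over these indices belongs to the $d+1$ corresponding convex sets. By Helly's theorem, all the $C_I$ have a common point. We take it as the gradient $g$.

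Couple the $Y_i$ with independent exact values $Y_i'$, so that each pair differs with probability at most $\beta$. Except with probability $e^{-\beta k/3}$, at most $2\beta k$ pairs differ. Then $g\in C_I$ for the set $I$ of indices where they agree. With $u=\langle\theta^*-\theta,Y\rangle$ and $u_i=\langle\theta^*-\theta,Y_i'\rangle$, this gives, for every real $t$,

$$\langle\theta^*-\theta,g\rangle\le t+\frac1{(1-\eta)k}\sum_{i=1}^k(u_i-t)_+ .$$

Let $t$ be an $\eta$-quantile of $u$ under $\pi_\theta$. The expectation of the right side is $E_\nu u$, where $\nu\le\pi_\theta/(1-\eta)$ is obtained by removing the mass $\eta$ on which $u$ is smallest. By (3), $E_\nu u\le\varepsilon/7-G(\theta)$.

The terms $(u_i-t)_+$ lie in $[0,4L]$. Take for $k$ a large multiple of $(L^2/\varepsilon^2+d/\varepsilon)\log(2L/\varepsilon)$. By Hoeffding's inequality, with probability at least $2/3$, we have $\langle\theta-\theta^*,g\rangle\ge G(\theta)-\varepsilon/2$ at all $n$ steps. By (2), the average of the iterates then has loss at most $\varepsilon$. $\square$

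### 6.2 Proof of theorem 6

We keep the two layers of section 3.3, but each now has exponentially many points. This allows a much smaller weight $\gamma$.

*Constants.* Let $\xi$ be a standard Gaussian variable. The inequality $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$ shows that $E|1+a\xi|^{1/2}\le e^{-c_1}$ for some universal $a\in(0,1]$ and $c_1>0$. Put

$$J=\lceil c_1^{-1}\log(8/\beta)\rceil,\qquad Q(z)=\prod_{j=1}^J(1+az_j),\quad z\in\mathbb R^J .$$

Since $s\ge\ell\ge2$, we can take $R=C_1\sqrt s$, with $C_1$ universal, such that $\alpha_0:=2Je^{-R^2/2}\le\beta e^{-s}/100$. With a large universal $C_2$, set

$$M=(1+R)^J,\quad g=6\varepsilon,\quad b=3gM,\quad N=\lceil C_2\,gM^3Js/\beta^2\rceil,\quad m=(N+1)^J .$$

Then $\log m\le C\ell(\log\varepsilon+\ell\log s)$, so that $m\le d$ under our assumption.

*The models.* Write the points of $\mathcal X=(\{-1,1\}^N)^J$ as $x=(x_1,\dots,x_J)$, and let $E_x$ be the uniform average on $\mathcal X$. Let $V$ be spanned by the nonconstant monomials which contain at most one coordinate of each block $x_j$. They form an orthonormal basis of $V$, whose dimension is $m-1$. A parameter $\theta\in V$ is thus a function on $\mathcal X$ with mean zero.

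Take $\Omega=\mathcal X\times\{1,2\}$ and $\langle\theta,Y(x,l)\rangle=l\theta(x)$, so that $|Y|\le2\sqrt m$. The reference model is given by

$$Z_0(\theta)=E_x\big[e^{\theta(x)}+e^{-b}e^{2\theta(x)}\big]\ge1 .$$

Let $w_1,\dots,w_J$ be independent centered Gaussian vectors in $\mathbb R^N$ with covariance $I/N$. For each $x$, the vector $z_w(x)=(\langle w_j,x_j\rangle)_{j\le J}$ is standard Gaussian. Call $(x,l)$ *damped* if $\|z_w(x)\|_\infty>R$, or if $l=1$ and $Q(z_w(x))>1/2$. The model $w$ is obtained by multiplying the weights of the damped points by $e^{-3gm}$.

Every coefficient of $\theta$ is at most $E_x|\theta|\le2\max\theta$ in absolute value, so $\max\theta\ge|\theta|/(2\sqrt m)$. We also have $Z_w(\theta)\ge e^{-3gm}2^{-NJ}e^{\max\theta}$ and $Z_w(0)\le2$. A minimizer therefore exists and satisfies $|\theta^*|\le2\sqrt m\,(3gm+NJ+1)$. The scale is at most $16gm^2\le m^3\le L$.

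Let $\mathcal E$ be the event that all $|w_j|\le2$. By Chebyshev's inequality its probability is at least $1-2J/(9N)\ge9/10$. On $\mathcal E$, we have $|Q(z_w(x))|\le(1+2\sqrt N)^J\le m$ for all $x$.

Consider the parameter $y=g\,(Q\circ z_w-1)\in V$. On $\mathcal E$, the undamped points of the first layer, those of the second layer, and the damped points contribute to $Z_w(y)$ at most $e^{-g/2}$, $e^{-gM}$ and $2e^{-gm}$ respectively. Hence

$$\min Z_w\le3e^{-3\varepsilon}.$$

Let $\mathcal R_\theta$ be the event that the damped points have mass larger than $\beta$ under $\pi^0_\theta$. Outside $\mathcal R_\theta$ we have $Z_w(\theta)\ge(1-\beta)Z_0(\theta)\ge1/2$. It follows that $\pi^0_\theta\ge(1-\beta)\pi^w_\theta$ and, on $\mathcal E$, that $G_w(\theta)\ge3\varepsilon-\log6>\varepsilon$. In view of lemma 1, it remains to bound $P(\mathcal R_\theta)$.

*Concentration.* Fix $\theta$ and let $\nu(x)=\pi^0_\theta(x,1)$. As in (7), the density of $\nu$ with respect to the uniform distribution has second moment at most $e^b$. For a unit vector $v\in\mathbb R^N$, the Rademacher sum $\langle v,x_j\rangle$ satisfies $E_x\exp(\langle v,x_j\rangle^2/4)\le\sqrt2$. Apply Jensen's inequality, giving the value $0$ to the missing mass of $\nu$, and then the Cauchy–Schwarz inequality. This yields

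$$\sum_x\nu(x)\langle v,x_j\rangle^2\le8\log\big(1+2^{1/4}e^{b/2}\big)\le8b.\tag{12}$$

Let $\chi(z)=\min(1,2|Q(\bar z)|)$, where $\bar z$ is the projection of $z$ on $[-R,R]^J$. This function is $2\sqrt JM$-Lipschitz. Since $\min(1,t)\le\sqrt t$, its standard Gaussian mean is at most $\sqrt2e^{-c_1J}+\alpha_0\le\beta/4$. Put

$$\Psi(w)=\sum_x\nu(x)\,\chi(z_w(x)).$$

Then $E\Psi\le\beta/4$. By (12), $\Psi$ is $\Lambda$-Lipschitz in the standard Gaussian vector $\sqrt Nw$, with $\Lambda^2=32bJM^2/N$. The Gaussian concentration inequality $P(\Psi>E\Psi+t)\le e^{-t^2/(2\Lambda^2)}$ (see [5]) gives

$$P(\Psi>\beta/2)\le\exp\left(-\frac{N\beta^2}{1024\,bJM^2}\right)\le\frac{e^{-s}}{100}$$

if $C_2$ is large enough.

The mass of $\{\|z_w(x)\|_\infty>R\}$ under $\pi_\theta^0$ has expectation at most $\alpha_0$, so it exceeds $\beta/2$ with probability at most $e^{-s}/50$. The other damped points have mass at most $\Psi$. Thus $P(\mathcal R_\theta)\le3e^{-s}/100$, and lemma 1 gives $\Gamma\ge e^s$. $\square$

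### 6.3 Markov chains

Suppose that each call returns the state of a Markov chain after $t$ steps, from an initial law which the strategy does not control. Suppose also that the distance to $\pi_\theta$ in total variation is then at most $\rho^t$. This is a uniform version of the mixing condition of [21, section 7].

By theorem 5, a burn-in of $\log(16(d+1)/\varepsilon)/\log(1/\rho)$ steps allows the loss $\varepsilon\le1$ at polynomial cost. This burn-in does not depend on the size of $H$.

Conversely, consider the chain which stays in place with probability $\rho$, and is otherwise redrawn from $\pi_\theta$. With a suitable initial law it produces any contamination of level $\rho^t$. By (11), for $\varepsilon=1$ and $L=d^3$, polynomial cost in the worst case requires a burn-in of order at least $\sqrt{\log d/\log\log d}\,/\log(1/\rho)$.

The burn-in must therefore grow with the dimension, even when the mixing rate is fixed. We have not determined its exact order. Equivalently, for $\varepsilon=1$, the largest bias in total variation which is compatible with polynomial cost lies somewhere between $c/d$ and the right side of (11).
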